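# The depth threshold of single-shot quantum machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum classifier is single-shot if one execution returns its prediction with high probability. Recio-Armengol, Eisert and Meyer showed that this requires a number $L$ of data-encoding layers inversely proportional to the $\ell_1$ distance between the classes. We determine how many layers are needed in the worst case, including the leading constant. For $d$ features, generators of spectral spread $\Delta$, and classes separated by $\gamma$ in the $\ell_q$ norm with $1\le q\le2$, there is a sharp threshold at $L\Delta\gamma=\pi d^{1/q}$. Below it, some datasets keep every classifier arbitrarily close to random guessing. A factor $1+o(1)$ above it, every dataset can be classified in a single shot with vanishing error, whatever the number of points and classes. For the $\ell_1$ norm, the threshold exceeds the known depth requirement by a factor of at least $\pi d/2$. For the Euclidean norm, we also find the optimal dependence on the error probability, up to universal constants.

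---

The output of a quantum learning model is random, so a prediction normally takes many runs. Recio-Armengol, Eisert and Meyer [1] asked when one run is enough and called such models *single-shot*. Their main theorem on circuits relates the single-shot error $\delta$ to the number $L$ of layers in which the data is encoded. For two classes with probabilities $p_1,p_2$, it reads

$$
\delta\ \ge\ \min(p_1,p_2)\Big(1-\frac{L\Delta\, d_{\rm avg}}{2}\Big), \tag{1}
$$

where $\Delta$ bounds the spectral spread of the encoding generators and $d_{\rm avg}$ is the mean $\ell_1$ distance between the classes. For balanced classes, Heo and Park [2] obtained the same inequality with the smaller Wasserstein distance $W_1$ in place of $d_{\rm avg}$.

If the classes are $\gamma$ apart in $\ell_1$, both bounds become void at $L=2/(\Delta\gamma)$. They leave open whether a depth of this order is ever enough for all such data.

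In this work, we show that it is far from enough, and we find the depth that is. Let $L_q^*$ be the least number of layers with which every dataset in $\mathbb R^d$ of $\ell_q$ margin $\gamma$ can be classified in one shot with error $\delta$. For $1\le q\le2$, we prove

$$
L_q^*=\Big\lceil (1+o(1))\,\frac{\pi d^{1/q}}{\Delta\gamma}\Big\rceil\qquad\text{as } d\to\infty,\quad \ln(1/\delta)=o(\sqrt d). \tag{2}
$$

The lower bound comes from a strengthening of Eq. (1) that holds for every data distribution. The matching classifier is the harder part. The obvious approach is to estimate the input and then look up the nearest class. Optimal phase estimation has a Euclidean error of about $\pi\sqrt d/(L\Delta)$ [3, 4], and the look-up is guaranteed to work when this is below $\gamma/2$. That argument misses Eq. (2) by a factor of two. We remove the factor by measuring the label directly, with a joint measurement on all features.

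Single-shot models have also been approached through training [5]. Depth bounds for data re-uploading have been studied for approximating or implementing prescribed functions [6, 7]. Multivariate Ingham inequalities [8, 9] control Gram matrices similar to ours when all points are mutually separated, whereas we assume nothing about points within a class. Our hard instances combine classical aliasing with the use of parity in the polynomial method [10]. Our classifier starts from the sine state of Refs. [3, 4]. Its analysis was inspired by two results on scalar heat semigroups: Vogt's sharp passage from a spectral gap to $L_\infty$ decay [11], and Ledrappier's inequality between entropy and the bottom of the spectrum [12].

Section I fixes the model. Section II contains the lower bounds, and Section III constructs the classifier. We combine them into the threshold theorem in Section IV and conclude in Section V. The longer proofs are in the appendices.

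## I. Quantum classifiers of bounded depth

We use the circuit model of Ref. [1]. An *$(L,\Delta)$-classifier* applies $L$ layers to a fixed state of a finite-dimensional system. For each feature $x_j$ of the input $x\in\mathbb R^d$, a layer contains one gate $e^{-ix_jG}$ with $\lambda_{\max}(G)-\lambda_{\min}(G)\le\Delta$. The generator may differ from gate to gate. All other gates are arbitrary but independent of $x$. The resulting state $\rho(x)$ is measured with a POVM $\{\Pi_y\}$ indexed by finitely many labels, and we write

$$
F_y(x)=\operatorname{Tr}[\Pi_y\rho(x)].
$$

Call a function *$\Omega$-band-limited* if it is a finite linear combination of exponentials $e^{i\omega\cdot x}$ with $\omega\in[-\Omega,\Omega]^d$. Conjugation by an encoding gate for $x_j$ changes $\omega_j$ by a difference of two eigenvalues of its generator. Hence every $F_y$ is $L\Delta$-band-limited [13]. Our lower bounds use only this fact and that the $F_y(x)$ form a probability distribution for all $x\in\mathbb R^d$. They therefore also hold in the presence of data-independent noise.

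The label assigned by the classifier is $f(x)=\operatorname{argmax}_yF_y(x)$. Following Ref. [1], the classifier is *Bayesian $\delta$-single-shot* if $F_{f(x)}(x)\ge1-\delta$ on average over the data distribution. It is *agnostically $\delta$-single-shot* if this holds at every point of the data domain. Constant classifiers have both properties, so the meaningful question is which labelings can be produced in this way.

**Definition 1** (Single-shot depth). A *dataset* is a bounded set $\mathcal X\subset\mathbb R^d$ with a labeling $y(x)$ that takes finitely many values. It has *$\ell_q$ margin* $\gamma>0$ if $\|x-x'\|_q\ge\gamma$ whenever $y(x)\ne y(x')$. A classifier *realizes* the dataset with error $\delta\in(0,\frac12)$ if

$$
F_{y(x)}(x)\ge1-\delta\qquad\text{for all }x\in\mathcal X .
$$

We denote by $L_q^*=L_q^*(d,\Delta,\gamma,\delta)$ the least $L$ such that every dataset with $\ell_q$ margin $\gamma$ is realized with error $\delta$ by some $(L,\Delta)$-classifier.

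Realizing a dataset is the same as assigning the correct labels and being agnostically $\delta$-single-shot. It implies the Bayesian property for every distribution on $\mathcal X$.

## II. Limits from higher-order transport

We need two classical inequalities [14]. Let $\varphi$ be entire of exponential type at most $\nu$, and suppose that it is real with $|\varphi|\le M$ on the real axis. Then, for real $t$ and complex $z$,

$$
\varphi'(t)^2+\nu^2\varphi(t)^2\le\nu^2M^2,\qquad |\varphi(z)|\le Me^{\nu|\operatorname{Im}z|}. \tag{3}
$$

### A bound for every distribution

Equation (1) is obtained by applying a continuity estimate once. For band-limited functions the estimate can be iterated. For $h\in\mathbb R^d$, put

$$
(\partial_hF)(x)=\frac{F(x)-F(x+h)}2,\qquad S_\Omega(h)=\sin\Big(\tfrac12\min\{\Omega\|h\|_1,\pi\}\Big).
$$

**Lemma 2** (Iterated continuity). *If $F$ is real and $\Omega$-band-limited, then*

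$$
\|\partial_{h_1}\cdots\partial_{h_n}F\|_\infty\le\|F\|_\infty\prod_{i=1}^nS_\Omega(h_i).
$$

*Proof.* The function $\partial_hF$ is again real and $\Omega$-band-limited, so it suffices to treat $n=1$. Let $M>\|F\|_\infty$. The function $\varphi(t)=F(x+th)$ has type at most $\nu=\Omega\|h\|_1$. By Eq. (3), $\arcsin(\varphi/M)$ is $\nu$-Lipschitz. Its values $a$ and $b$ at $t=0$ and $t=1$ thus satisfy $|a-b|\le\min\{\nu,\pi\}$. Now use $|\sin a-\sin b|\le2\sin(|a-b|/2)$ and let $M\downarrow\|F\|_\infty$. ∎

An ordinary coupling places two distributions at the ends of a random segment. To exploit Lemma 2, we place them on the even and odd vertices of a random cube.

**Definition 3** (Parity transport). A *parity coupling* of order $n\ge1$ between distributions $\mu$ and $\mu'$ is a random tuple $(x,h_1,\dots,h_n)$ with the following property. For an independent $b\in\{0,1\}^n$, the point $x+\sum_ib_ih_i$ has law $\mu$ if $b$ is uniform among strings of even weight, and law $\mu'$ if $b$ is uniform among strings of odd weight. The cost of the coupling is $\mathbb E\prod_iS_\Omega(h_i)$. We let $T_\Omega(\mu,\mu')$ be the infimum of the total cost over all finite chains of parity couplings leading from $\mu$ to $\mu'$.

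**Theorem 4** (Lower bound from parity transport). *Consider labeled data in which class $i$ has probability $p_i$ and conditional distribution $\mu_i$. Let $c_{ij}=c_{ji}\ge0$ satisfy $\sum_{j\ne i}c_{ij}\le p_i$. If an $(L,\Delta)$-classifier returns the label in one shot with average error at most $\delta$, then*

$$
\delta\ \ge\ \sum_{i<j}c_{ij}\big(1-T_{L\Delta}(\mu_i,\mu_j)\big). \tag{4}
$$

*In particular, this holds for a Bayesian $\delta$-single-shot classifier and the classes it assigns.*

*Proof.* For a parity coupling between $\mu$ and $\mu'$,

$$
\int F_i\,\mathrm d\mu-\int F_i\,\mathrm d\mu'=2\,\mathbb E\big[\partial_{h_1}\cdots\partial_{h_n}(F_i-\tfrac12)(x)\big].
$$

Since $\|F_i-\frac12\|_\infty\le\frac12$, Lemma 2 bounds this by the cost of the coupling. Summing along chains gives $\int F_i\,\mathrm d\mu_i-\int F_i\,\mathrm d\mu_j\le T_{L\Delta}(\mu_i,\mu_j)$.

Let $e_i=1-\int F_i\,\mathrm d\mu_i$ be the error on class $i$. For $j\ne i$ we have $e_j\ge\int F_i\,\mathrm d\mu_j$, so $e_i+e_j\ge1-T_{L\Delta}(\mu_i,\mu_j)$. The claim follows from $\delta\ge\sum_ip_ie_i\ge\sum_{i<j}c_{ij}(e_i+e_j)$. ∎

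Couplings of order one already give

$$
T_\Omega\le\tfrac12\Omega W_1\le\tfrac12\Omega\, d_{\rm avg}.
$$

With $c_{12}=\min(p_1,p_2)$, Theorem 4 therefore contains both Eq. (1) and the bound of Ref. [2].

For more than two classes, Eq. (4) takes the place of the min–max expression in Theorem 9 of Ref. [1]. We do not recover that expression as printed, because its definition of the average distance contains a factor $p_i+p_j$ that cannot be kept in general. For example, six equally likely points spaced by $\pi/3$ can be mapped to orthogonal Fourier states with $L=5$ and $\Delta=1$, while the expression would give $\delta\ge\frac12(1-5\pi/18)>0$. For two classes the factor equals one.

### Interleaved grids

Couplings of higher order gain a factor proportional to the dimension.

**Corollary 5** (Random guessing below the threshold). *Let $q\ge1$ and $L\Delta\gamma<\pi d^{1/q}$. For every $n\ge1$, there is a finite dataset with $\ell_q$ margin $\gamma$, and a distribution on it with two equally likely classes, for which the average error of every $(L,\Delta)$-classifier is at least*

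$$
\frac12-\frac d2\,\sin^n\!\Big(\frac{L\Delta\gamma}{2d^{1/q}}\Big). \tag{5}
$$

*This tends to $\frac12$ as $n\to\infty$.*

*Proof.* Put $h=\gamma d^{-1/q}$. In the first class, the coordinates are independent, and each is $h$ times a $\mathrm{Binomial}(n,\frac12)$ variable conditioned on being even. In the second class, we condition on being odd. Points of different classes differ by at least $h$ in every coordinate, so the dataset has margin $\gamma$.

Switch the coordinates from even to odd one at a time. The $j$-th switch is a parity coupling of order $n$ in which every $h_i$ equals $h$ times the $j$-th unit vector. Hence $T_{L\Delta}\le d\sin^n(L\Delta h/2)$, and Theorem 4 applies with $c_{12}=\frac12$. ∎

On these datasets $d_{\rm avg}\ge W_1\ge hd$. The bounds of Refs. [1, 2] are thus void once $L\Delta h\ge2/d$, whereas Eq. (5) applies throughout $L\Delta h<\pi$.

### Very small error

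The depth required by Eq. (1) stays bounded as $\delta\to0$. In the worst case it has to diverge.

**Lemma 6** (Cost of small error). *For every $q\ge1$, we have $L_q^*\Delta\gamma\ge\ln\frac{1-\delta}{\delta}$.*

Appendix A contains the proof.

## III. Reaching the limit with parallel Pauli rotations

Our classifier uses only the single-qubit encoding gates $e^{-ix_j\Delta Z/2}$. These cannot detect a shift of $x_j$ by $2\pi/\Delta$, so we first measure distances on the torus. A dataset has *periodic margin* $\gamma$ if

$$
\|x-x'+2\pi m/\Delta\|_2\ge\gamma\qquad\text{for all }m\in\mathbb Z^d\text{ whenever }y(x)\ne y(x').
$$

**Theorem 7** (Single-shot classification from a margin). *Let $0<\delta<\frac12$ and $0<\epsilon\le2$, and suppose that*

$$
(L+1)\Delta\gamma\ \ge\ (1+\epsilon)\Big(\pi\sqrt d+\frac4\epsilon\ln\frac{30d}{\delta}\Big). \tag{6}
$$

*Then every dataset with periodic margin $\gamma$ is realized with error $\delta$ by an $(L,\Delta)$-classifier whose encoding gates are the rotations $e^{-ix_j\Delta Z/2}$, acting on $Ld$ distinct qubits.*

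The leading term is optimal for these gates. They produce only frequencies in $\Delta\{-L,\dots,L\}^d$. Hence every $F_y$ has the same average over the grid $\frac{2\pi}{(L+1)\Delta}\{0,\dots,L\}^d$ as over its translate by half a spacing in each coordinate. These two classes have periodic margin $\gamma$ with $(L+1)\Delta\gamma=\pi\sqrt d$, and the average error on them is exactly $\frac12$.

### Reduction to decoherence

Rescale the data so that $\Delta=1$. For now, let $\mathcal X$ be finite and let $p$ be a distribution on it. As in approximate quantum error correction [15], we introduce a reference system, here with orthonormal basis $\{|x\rangle\}_{x\in\mathcal X}$. We will show that the label can be read from the embedded state if the reference retains little coherence between classes.

For $\omega\in\mathbb R^d$, define the unit vector

$$
|e_\omega\rangle=\sum_x\sqrt{p(x)}\,e^{-i\omega\cdot x}|x\rangle .
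$$

For a bounded, rapidly decaying weight $u\ge0$ on $\mathbb R^d$, put

$$
\Sigma_u(s)=\sum_{\omega\in s+\mathbb Z^d}u(\omega)\,|e_\omega\rangle\langle e_\omega| . \tag{7}
$$

This is the unnormalized state of the reference when the embedding uses the frequencies $s+\mathbb Z^d$ with weights $u$. Let $Q_y$ project onto the span of the $|x\rangle$ with label $y$. We write $\overline X=\sum_yQ_yXQ_y$ for the block-diagonal part of $X$.

We measure coherence with the Bures distance $\mathsf b$ between positive semidefinite matrices, defined by

$$
\mathsf b(A,A')^2=\operatorname{Tr}A+\operatorname{Tr}A'-2\|\sqrt A\sqrt{A'}\|_1 .
$$

The following facts are standard [16, 17]. By Uhlmann's theorem, $\mathsf b(A,A')$ is the least distance from a given purification of $A$ to a purification of $A'$, provided the purifying system is large enough. It is a metric, and its square is jointly convex and homogeneous of degree one. Moreover, for any projector $K$,

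$$
\mathsf b(A,A')^2\le\|A-A'\|_1,\qquad \mathsf b(A,KAK)^2\le\operatorname{Tr}[(\mathbb I-K)A]. \tag{8}
$$

The second inequality follows by applying $K$ to a purification of $A$. For matrix-valued functions of $s$, we use the metric $\mathsf D$ given by $\mathsf D(X,X')^2=\int_{[0,1)^d}\mathsf b(X(s),X'(s))^2\,\mathrm ds$.

Our weights come from the sine state of width $B$,

$$
w(\omega)=\prod_{j=1}^d\frac2B\cos^2\!\Big(\frac{\pi\omega_j}B\Big)\mathbf 1\big[|\omega_j|\le B/2\big],\qquad R=\frac{\pi\sqrt d}B. \tag{9}
$$

Here $R$ is the root-mean-square error with which that state estimates $x$. We smooth $w$ with the centered Gaussian density $g_t$ of covariance $2t\,\mathbb I$. The next lemma is the central step.

**Lemma 8** (Decoherence between classes). *Let $\mathcal X$ be finite with periodic margin $\gamma$, and let $\gamma/3\le R<\gamma$. For every distribution $p$ and every $t>0$,*

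$$
\mathsf D\big(\Sigma_{g_t*w},\overline{\Sigma_{g_t*w}}\big)\le(1+\sqrt2+\sqrt3)\,e^{-t(\gamma-R)^2/2}.
$$

The proof occupies Appendices B–D and compares two rates. Informally, smoothing increases the effective rank of the reference state at rate at most $4R^2$. Coherence between classes can survive only if the rank grows at rate at least $4\gamma^2$. This explains why the condition is $R<\gamma$, where estimation followed by look-up would ask for $2R<\gamma$.

### Construction of the classifier

*Proof of Theorem 7.* We keep $\Delta=1$ and begin with a finite $\mathcal X$ and a fixed $p$. Choose

$$
k=\ln\frac{30d}\delta,\qquad R=\frac\gamma{1+\epsilon},\qquad B=\frac{\pi\sqrt d}R,\qquad t=\frac k{(\gamma-R)^2}.
$$

Then Eq. (6) says that $B+4\sqrt{kt}\le L+1$.

*Truncation.* Let $u$ be the restriction of $g_t*w$ to the box $[-\frac{L+1}2,\frac{L+1}2)^d$. A coordinate leaves the box only if its Gaussian increment has modulus at least $2\sqrt{kt}$. This has probability at most $e^{-k}$, so the discarded mass is at most $de^{-k}=\delta/30$. By Eq. (8), $\mathsf D(\Sigma_u,\Sigma_{g_t*w})^2\le de^{-k}$. Writing $\Gamma=\overline{\Sigma_{g_t*w}}$ and using Lemma 8, we get

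$$
\mathsf D(\Sigma_u,\Gamma)^2\le(\sqrt d+1+\sqrt2+\sqrt3)^2e^{-k}\le27de^{-k}=0.9\,\delta .
$$

The positive function $z(s)=\operatorname{Tr}\Sigma_u(s)$ has integral at least $1-\delta/30\ge59/60$ over $[0,1)^d$. Hence there is an offset $s$ with

$$
\mathsf b(\Sigma_u(s),\Gamma(s))^2\le0.92\,\delta\,z(s). \tag{10}
$$

*Embedding.* The points of $s+\mathbb Z^d$ in the box form a grid $\omega^0+\{0,\dots,L\}^d$. Summing over this grid, define

$$
|\psi(x)\rangle=z(s)^{-1/2}\sum_\omega\sqrt{u(\omega)}\,e^{-i\omega\cdot x}\,|\omega-\omega^0\rangle .
$$

Represent level $l$ of feature $j$ by the $L$-qubit state $|0\rangle^{\otimes l}|1\rangle^{\otimes(L-l)}$. Applying $e^{-ix_jZ/2}$ to each of these qubits produces the phase $e^{-ilx_j}e^{iLx_j/2}$. Up to a global phase, $|\psi(x)\rangle$ is therefore obtained from $|\psi(0)\rangle$ with the allowed gates.

*Measurement.* The vector

$$
|\Psi\rangle=\sum_x\sqrt{z(s)p(x)}\,|x\rangle|\psi(x)\rangle=\sum_\omega\sqrt{u(\omega)}\,|e_\omega\rangle|\omega-\omega^0\rangle
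$$

purifies $\Sigma_u(s)$. After adding an ancilla to the second system, Uhlmann's theorem gives a purification $|\Phi\rangle=\sum_x|x\rangle|\phi_x\rangle$ of $\Gamma(s)$ with $\|\Psi-\Phi\|=\mathsf b(\Sigma_u(s),\Gamma(s))$. Since $\Gamma(s)$ is block diagonal, vectors $\phi_x$ with different labels are orthogonal. So there is a projective measurement with $\Pi_{y(x)}\phi_x=\phi_x$ for all $x$. It satisfies

$$
z(s)\sum_xp(x)\big(1-F_{y(x)}(x)\big)=\sum_x\Big\|(\mathbb I-\Pi_{y(x)})\big(\sqrt{z(s)p(x)}\,\psi(x)-\phi_x\big)\Big\|^2\le\|\Psi-\Phi\|^2 .
$$

By Eq. (10), its average error under $p$ is at most $0.92\,\delta$.

*From Bayesian to agnostic.* Consider the error vectors $(1-F_{y(x)}(x))_{x\in\mathcal X}$ of all classifiers with these encoding gates. They form a convex set, because an ancilla can select the initial state and the measurement at random. Suppose this set missed the open convex set of vectors whose entries are all below $0.95\,\delta$. A separating hyperplane would then give a distribution $p$ under which all these classifiers have average error at least $0.95\,\delta$. This contradicts the previous step, so some classifier has error below $0.95\,\delta$ at every point.

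Finally, let $\mathcal X$ be any bounded dataset. Choose in each class a finite $\ell_1$ net of radius $\delta/(10(L+1))$, and apply the result to the union of the nets. Lemma 2 applied to $F_y-\frac12$ gives $|F_y(x)-F_y(x')|\le L\|x-x'\|_1/2$. Passing from the nets to $\mathcal X$ therefore adds at most $\delta/20$ to the error. ∎

For a fixed distribution on a finite dataset, the embedded state is a product over the $d$ features. Given the parameters of the theorem, the dataset enters the embedding only through the offset $s$.

## IV. Single-shot classification has a sharp depth threshold

We can now state the main result. It concerns ordinary margins, with no periodicity assumption.

**Theorem 9** (Depth threshold). *Let $d\ge1$, $1\le q\le2$, $\Delta,\gamma>0$ and $0<\delta<\frac12$. For every $0<\epsilon\le2$,*

$$
\frac1{\Delta\gamma}\max\Big\{\pi d^{1/q},\ \ln\frac{1-\delta}\delta\Big\}\ \le\ L_q^*\ \le\ \bigg\lceil\frac{(1+\epsilon)\,d^{1/q}}{\Delta\gamma}\Big(\pi+\frac{4}{\epsilon\sqrt d}\ln\frac{30d}\delta\Big)\bigg\rceil . \tag{11}
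$$

*In particular, Eq. (2) holds. Moreover, for all parameter values and with universal constants,*

$$
L_2^*=\Theta\bigg(\Big\lceil\frac{\sqrt d+\ln(1/\delta)}{\Delta\gamma}\Big\rceil\bigg). \tag{12}
$$

*Proof.* The lower bound follows from Lemma 6 and from Corollary 5 with $n$ sufficiently large.

For the upper bound, let $L$ be the right-hand side of Eq. (11), and take a dataset with $\ell_q$ margin $\gamma$. By Hölder's inequality, it has Euclidean margin $\gamma'=\gamma d^{1/2-1/q}$. Choose an integer $M\ge1$ such that $\pi M/\Delta$ exceeds the $\ell_\infty$ diameter of $\mathcal X$. For rotations of spread $\Delta/M$, the dataset then has periodic margin $\gamma'$. We have

$$
(ML+1)\frac\Delta M\gamma'\ \ge\ L\Delta\gamma'\ \ge\ (1+\epsilon)\Big(\pi\sqrt d+\frac4\epsilon\ln\frac{30d}\delta\Big).
$$

Theorem 7 thus realizes the dataset with $ML$ parallel rotations per feature. Group these into $L$ gates with generators $\frac\Delta{2M}(Z_1+\dots+Z_M)$. Each generator has spread $\Delta$, so we obtain an $(L,\Delta)$-classifier.

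Equation (2) follows by taking $\epsilon^2=\ln(30d/\delta)/\sqrt d$, which tends to zero. Equation (12) follows by taking $\epsilon=1$ and using $\ln d=O(\sqrt d)$. ∎

The term $\pi d^{1/q}$ in the lower bound was proved for the average error, while the upper bound holds at every data point. The Bayesian and agnostic notions of Ref. [1] therefore have the same threshold. The transition is abrupt. Below the threshold, the worst-case error is arbitrarily close to $\frac12$ already for two classes. At any fixed factor above it, the error is at most $e^{-c\sqrt d}$ for some $c>0$ and all large $d$, for any number of classes.

## V. Conclusion

We have replaced a necessary condition on the depth of single-shot classifiers by a threshold with an exact leading constant. In the $\ell_1$ geometry of Ref. [1], the worst-case depth is asymptotically $\pi d/(\Delta\gamma)$, whereas first-order continuity certifies at most $2/(\Delta\gamma)$. No lower bound in terms of dimension and margin can improve on this leading term, because parallel Pauli rotations attain it.

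As in Ref. [1], depth counts the encoding layers only. We have not bounded the cost of the final measurement or of learning it, and structured datasets can need far fewer layers than the worst case. It is natural to ask for which datasets the threshold can be reached with an efficient measurement. The width of the transition remains open, as do the exact constant for $q>2$ and the optimal dependence on $\delta$ for $q<2$ when $\ln(1/\delta)\gg\sqrt d$.

## Appendix A: Proof of Lemma 6 – the cost of small error

Suppose that $L$ layers suffice for all datasets with margin $\gamma$, and put $\Omega=L\Delta$. On the first coordinate axis, consider the two classes $\{0\}$ and $\{\gamma\le|x|\le M\}$. The probability $\varphi_M(x)$ of returning the first label is entire of type at most $\Omega$ and lies in $[0,1]$ on the real axis. By Eq. (3), $|\varphi_M(z)|\le e^{\Omega|\operatorname{Im}z|}$.

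By Montel's theorem, a subsequence converges locally uniformly as $M\to\infty$. The limit $\varphi$ has type at most $\Omega$. It satisfies $\varphi(0)\ge1-\delta$, and $0\le\varphi(x)\le\delta$ for all real $x$ with $|x|\ge\gamma$. Its even part has the same properties, so we may assume that $\varphi$ is even.

We now use the substitution familiar from Dolph–Chebyshev windows. The function $H(z)=\varphi(\sqrt{z^2+\gamma^2})$ is entire of type at most $\Omega$, and it takes values in $[0,\delta]$ on the real axis. Equation (3) gives $1-\delta\le H(i\gamma)\le\delta e^{\Omega\gamma}$. ∎

## Appendix B: Decay of coherence in Schatten norms

In Appendices B–D we have $\Delta=1$, and $\mathcal X$ is finite with periodic margin $\gamma$. We work with bounded, measurable, $\mathbb Z^d$-periodic functions $X(s)$ whose values are matrices on the reference system. Products and functional calculus are taken pointwise. Put

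$$
\operatorname{tr}X=\int_{[0,1)^d}\operatorname{Tr}X(s)\,\mathrm ds,\qquad\|X\|_r=(\operatorname{tr}|X|^r)^{1/r}.
$$

These norms satisfy Hölder's inequality. With $U_\eta=\sum_xe^{-i\eta\cdot x}|x\rangle\langle x|$, define

$$
(\mathcal S_\eta X)(s)=U_\eta X(s-\eta)U_\eta^\dagger,\qquad\mathcal P_tX=\mathbb E_{\eta\sim g_t}\,\mathcal S_\eta X .
$$

The maps $\mathcal S_\eta$ form a group and preserve products, adjoints and $\operatorname{tr}$. They commute with $X\mapsto\overline X$. The maps $\mathcal P_t$ form a semigroup of positive, trace-preserving contractions for every $\|\cdot\|_r$. From Eq. (7),

$$
\mathcal S_\eta\Sigma_u=\Sigma_{u(\cdot-\eta)},\qquad\mathcal P_t\Sigma_u=\Sigma_{g_t*u},\qquad\operatorname{tr}\Sigma_u=\int u. \tag{B1}
$$

The functions $e^{2\pi im\cdot s}|x\rangle\langle x'|$ with $m\in\mathbb Z^d$ are an orthonormal basis for the inner product $\operatorname{tr}[X^\dagger Y]$. The map $\mathcal S_\eta$ multiplies such a function by $e^{-i\eta\cdot(x-x'+2\pi m)}$, so $\mathcal P_t$ multiplies it by

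$$
e^{-t\|x-x'+2\pi m\|_2^2}. \tag{B2}
$$

This is at most $e^{-t\gamma^2}$ if $x$ and $x'$ have different labels. We transfer this decay to exponents close to one by the Stroock–Varopoulos argument; see Ref. [18] for quantum versions.

**Lemma 10** (Contraction). *Let $0<\theta\le\frac12$ and $r=1/(1-\theta)$. For Hermitian $X$,*

$$
\|\mathcal P_t(X-\overline X)\|_r\le2e^{-4\theta(1-\theta)\gamma^2t}\|X\|_r .
$$

*Proof.* Let $J=\sum_y\pm Q_y$ with independent uniform signs. Then $X-\overline X=\mathbb E_J(X-JXJ)$. Each $Y=X-JXJ$ is Hermitian, with $JYJ=-Y$ and $\|Y\|_r\le2\|X\|_r$. It therefore suffices to show, for fixed $J$, that

$$
\|\mathcal P_tY\|_r\le e^{-c\gamma^2t}\|Y\|_r,\qquad c=\frac{4(r-1)}{r^2}=4\theta(1-\theta).
$$

Write $a^{\langle\nu\rangle}=\operatorname{sgn}(a)|a|^\nu$. The Cauchy–Schwarz inequality for $\int_b^a|\xi|^{r/2-1}\mathrm d\xi$ gives, for all real $a,b$,

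$$
(a^{\langle r-1\rangle}-b^{\langle r-1\rangle})(a-b)\ge c\,(a^{\langle r/2\rangle}-b^{\langle r/2\rangle})^2 .
$$

Let $A$ and $A'$ be Hermitian matrices with eigenpairs $(a_i,|a_i\rangle)$ and $(b_j,|b_j\rangle)$. Summing the scalar inequality with weights $|\langle a_i|b_j\rangle|^2$ yields

$$
\operatorname{Tr}\big[(A^{\langle r-1\rangle}-A'^{\langle r-1\rangle})(A-A')\big]\ge c\operatorname{Tr}\big[(A^{\langle r/2\rangle}-A'^{\langle r/2\rangle})^2\big]. \tag{B3}
$$

Since $g_h$ is symmetric, we also have, for all $V,V'$ and $h>0$,

$$
\operatorname{tr}[V(V'-\mathcal P_hV')]=\tfrac12\,\mathbb E_{\eta\sim g_h}\operatorname{tr}[(V-\mathcal S_\eta V)(V'-\mathcal S_\eta V')]. \tag{B4}
$$

Put $Y_t=\mathcal P_tY$ and $W=Y_t^{\langle r/2\rangle}$. Conjugation by $J$ commutes with $\mathcal P_t$, and $W$ is an odd function of $Y_t$. Hence $JWJ=-W$, so $W$ has nonzero entries only between different classes. Apply Eq. (B3) pointwise to $Y_t$ and $\mathcal S_\eta Y_t$, and then use Eqs. (B4) and (B2). This gives

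$$
\operatorname{tr}\big[Y_t^{\langle r-1\rangle}(Y_t-Y_{t+h})\big]\ge c\operatorname{tr}[W(W-\mathcal P_hW)]\ge c\,(1-e^{-h\gamma^2})\,\|Y_t\|_r^r .
$$

By Eq. (B2), $t\mapsto Y_t$ is continuously differentiable in the supremum norm for $t>0$. The function $A\mapsto\operatorname{Tr}|A|^r$ is continuously differentiable on Hermitian matrices, with gradient $rA^{\langle r-1\rangle}$. Dividing by $h$ and letting $h\downarrow0$ therefore gives

$$
\frac{\mathrm d}{\mathrm dt}\|Y_t\|_r^r\le-rc\gamma^2\|Y_t\|_r^r .
$$

Integrate from $t_0>0$ to $t$, use $\|Y_{t_0}\|_r\le\|Y\|_r$, and let $t_0\downarrow0$. ∎

## Appendix C: Spreading of the sine state

The second ingredient concerns scalar densities only. The choice of $v$ below is Sibson's optimal reference density. The computation is a form of the known concavity of Tsallis entropy along the one-dimensional heat flow.

**Lemma 11** (Spreading). *Let $w$ and $R$ be as in Eq. (9), and let $\beta,t>0$. There is a bounded, strictly positive probability density $v$ with Gaussian tails such that*

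$$
\int_{\mathbb R^d}(g_t*w^{1+\beta})\,v^{-\beta}\le e^{4\beta(1+\beta)R^2t}.
$$

*Proof.* Put $\alpha=1+\beta$, $\chi=(g_t*w^\alpha)^{1/\alpha}$ and $v=\chi/\!\int\chi$. The integral in the statement equals $(\int\chi)^\alpha$. Since $\chi$ factorizes over the coordinates, it suffices to prove for $d=1$ that

$$
\int_{\mathbb R}\chi\le1+4\beta t\,\pi^2/B^2. \tag{C1}
$$

Let $\varphi_0$ be smooth, positive and periodic with period $M>B$. The function $\varphi_t=(g_t*\varphi_0^{2\alpha})^{1/(2\alpha)}$ solves

$$
\partial_t\varphi=\varphi''+(2\alpha-1)\frac{(\varphi')^2}\varphi .
$$

Integration by parts over one period gives

$$
\frac{\mathrm d}{\mathrm dt}\int\varphi^2=4\beta\int(\varphi')^2,\qquad
\frac{\mathrm d}{\mathrm dt}\int(\varphi')^2=-2\int(\varphi'')^2-\frac{2(2\alpha-1)}3\int\frac{(\varphi')^4}{\varphi^2}\le0 .
$$

Hence $\int\varphi_t^2\le\int\varphi_0^2+4\beta t\int(\varphi_0')^2$.

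Let $\phi$ be the $M$-periodic extension of $\sqrt w$. It is Lipschitz, with $\int\phi^2=1$ and $\int(\phi')^2=\pi^2/B^2$ over one period. Take $\varphi_0=g_h*\phi$, which is smooth and positive and increases neither integral. As $h\downarrow0$, it converges uniformly to $\phi$. Since $\phi\ge\sqrt w$ on $\mathbb R$, we obtain

$$
\int_{-M/2}^{M/2}\chi\le\int_{-M/2}^{M/2}(g_t*\phi^{2\alpha})^{1/\alpha}\le1+4\beta t\,\pi^2/B^2 .
$$

Letting $M\to\infty$ proves Eq. (C1). ∎

## Appendix D: Proof of Lemma 8 – decoherence between classes

We use Petz's data-processing inequality [19]. For a quantum channel $\mathcal N$, matrices $A\ge0$ and $A'>0$, and $0<\beta\le1$, it states that

$$
\operatorname{Tr}[\mathcal N(A)^{1+\beta}\mathcal N(A')^{-\beta}]\le\operatorname{Tr}[A^{1+\beta}A'^{-\beta}], \tag{D1}
$$

where inverses are taken on the support.

Choose

$$
\beta=\frac{\gamma-R}{2R},\qquad\theta=\frac{\gamma-R}{2\gamma},\qquad N=e^{4\gamma Rt},\qquad\xi=e^{-t(\gamma-R)^2}.
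$$

The assumption $\gamma/3\le R<\gamma$ gives $0<\beta\le1$ and $0<\theta\le\frac13$. Direct substitution shows that

$$
N^{-\beta}e^{4\beta(1+\beta)R^2t}=\xi,\qquad N^\theta e^{-4\theta(1-\theta)\gamma^2t}=\xi. \tag{D2}
$$

Let $v$ be the density from Lemma 11, and put $\sigma=\Sigma_w$ and $\tau=\Sigma_v$. We slice both by spectral scale. For $a>0$, define

$$
E_a=\mathbf 1[\sigma>a],\qquad K_a=\mathbf 1[N\tau>a],\qquad A_a=\mathcal P_tE_a .
$$

The first two are projector-valued, and Eq. (B1) gives

$$
\int_0^\infty A_a\,\mathrm da=\Sigma_{g_t*w},\qquad\int_0^\infty\operatorname{tr}E_a\,\mathrm da=1,\qquad\int_0^\infty\operatorname{tr}K_a\,\mathrm da=N. \tag{D3}
$$

**Step 1: The smoothed slices lie mostly in the range of $K_a$.** We claim that

$$
\int_0^\infty\operatorname{tr}[(\mathbb I-K_a)A_a]\,\mathrm da\le\xi. \tag{D4}
$$

Fix $\eta$ and $s$. Let $(a_i,|a_i\rangle)$ be the eigenpairs of $(\mathcal S_\eta\sigma)(s)$, and $(b_j,|b_j\rangle)$ those of $\tau(s)$. Because $v>0$, the support of the first matrix lies in that of the second. Terms with $b_j=0$ therefore contribute nothing below.

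We have $\mathcal S_\eta E_a=\mathbf 1[\mathcal S_\eta\sigma>a]$. Expanding in the two eigenbases, as in Ref. [20], we find

$$
\begin{aligned}
\int_0^\infty\operatorname{Tr}\big[(\mathbb I-K_a(s))(\mathcal S_\eta E_a)(s)\big]\mathrm da
&=\sum_{i,j}|\langle a_i|b_j\rangle|^2\,(a_i-Nb_j)_+\\
&\le N^{-\beta}\operatorname{Tr}\big[(\mathcal S_\eta\sigma)(s)^{1+\beta}\,\tau(s)^{-\beta}\big]\\
&\le N^{-\beta}\sum_{\omega\in s+\mathbb Z^d}w(\omega-\eta)^{1+\beta}\,v(\omega)^{-\beta}.
\end{aligned}
$$

The first inequality uses $(a-b)_+\le a^{1+\beta}b^{-\beta}$. The second follows from Eqs. (B1) and (D1), applied to the channel that prepares $|e_\omega\rangle$ from the classical symbol $\omega$. Only finitely many symbols have $w(\omega-\eta)>0$. The others can be merged into one symbol that prepares their $v$-weighted mixture, so the channel is finite-dimensional.

Now integrate over $s$ and average over $\eta\sim g_t$. The last line becomes $N^{-\beta}\int(g_t*w^{1+\beta})v^{-\beta}$. Lemma 11 and Eq. (D2) give Eq. (D4).

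**Step 2: Within that range, they are nearly block diagonal.** Hölder's inequality and Lemma 10 give

$$
\|K_a(A_a-\overline{A_a})K_a\|_1\le\|K_a\|_{1/\theta}\,\|\mathcal P_t(E_a-\overline{E_a})\|_{1/(1-\theta)}
\le2e^{-4\theta(1-\theta)\gamma^2t}(\operatorname{tr}K_a)^\theta(\operatorname{tr}E_a)^{1-\theta}.
$$

Apply Hölder's inequality once more, now to the integral over $a$. With Eqs. (D3) and (D2), we obtain

$$
\int_0^\infty\|K_a(A_a-\overline{A_a})K_a\|_1\,\mathrm da\le2N^\theta e^{-4\theta(1-\theta)\gamma^2t}=2\xi. \tag{D5}
$$

**Step 3: Removing the projectors.** Since $\operatorname{tr}A_a=\operatorname{tr}\overline{A_a}$,

$$
\operatorname{tr}[(\mathbb I-K_a)\overline{A_a}]=\operatorname{tr}[(\mathbb I-K_a)A_a]+\operatorname{tr}[K_a(A_a-\overline{A_a})K_a].
$$

Equations (D4) and (D5) therefore imply

$$
\int_0^\infty\operatorname{tr}[(\mathbb I-K_a)\overline{A_a}]\,\mathrm da\le3\xi. \tag{D6}
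$$

By Eq. (D3) and the joint convexity and homogeneity of $\mathsf b^2$,

$$
\mathsf D\big(\Sigma_{g_t*w},\overline{\Sigma_{g_t*w}}\big)\le\Big(\int_0^\infty\mathsf D(A_a,\overline{A_a})^2\,\mathrm da\Big)^{1/2}.
$$

Apply the triangle inequality along the sequence $A_a,\ K_aA_aK_a,\ K_a\overline{A_a}K_a,\ \overline{A_a}$, followed by Minkowski's inequality in $a$. By Eq. (8), the three resulting integrals of squared distances are bounded by Eqs. (D4), (D5) and (D6), respectively. Hence

$$
\mathsf D\big(\Sigma_{g_t*w},\overline{\Sigma_{g_t*w}}\big)\le\sqrt\xi+\sqrt{2\xi}+\sqrt{3\xi},
$$

which is the statement of Lemma 8. ∎
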